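# Counting and Sequential Sampling of Contingency Tables With Arbitrary Margins and Few Structural Zeros in Each Row

Claude

*Autonomous unpublished manuscript*

We give an approximate formula for the number of two-way contingency tables with fixed marginal sums and structural zeros. The formula treats the constraints on different rows and columns as independent, and is evaluated by maximizing a concave function. If the table has total $N$ and at most $d$ structural zeros in each row, the formula is correct within a factor $N^{C(d+1)}$ for all dimensions and all margins, where $C$ is an absolute constant. The factor is therefore polynomial in $N$ for complete tables and for tables with a zero diagonal. Earlier bounds that cover all margins leave a gap exponential in the dimensions. As a consequence, a cell by cell sequential importance sampler with resampling, guided by the formula, produces only valid tables and, for fixed $d$, estimates counts and conditional volume $p$ values in time polynomial in $N$.

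**Key Words:** Bethe approximation; Conditional volume test; Lorentzian polynomial; Maximum entropy; Sequential importance sampling.

## 1. INTRODUCTION

Let $\Sigma_{\mathbf{rc}}(\Omega)$ be the set of $m\times n$ nonnegative integer matrices with positive row sums $r_i$, positive column sums $c_j$, and zeros on a prescribed set $\Omega$ of cells, the *structural zeros*. The other cells are *allowed*. We assume that this set is nonempty, and write $Z$ for its size and $N\ge2$ for the table total. The conditional volume test of Diaconis and Efron (1985), which Chen (2007) extended to structural zeros, compares an observed table with the uniform distribution on this set.

Chen, Diaconis, Holmes, and Liu (2005) and Chen (2007) carry out such tests by sequential importance sampling (SIS). The ideal proposal weights each value of the next cell by the number of ways to complete the table, so designing a sampler amounts to approximating $Z$. Bezáková, Sinclair, Štefankovič, and Vigoda (2012) showed that a standard proposal can underestimate $Z$ by an exponential factor, and asked when SIS works. Guarantees are known for sparse zero-one tables (Blanchet 2009) and for matchings in dense graphs (Alimohammadi, Diaconis, Roghani, and Saberi 2023).

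Sharp formulas for $Z$ require sparse, constant, or smooth margins (Greenhill and McKay 2008; Canfield and McKay 2010; Barvinok and Hartigan 2012). For arbitrary margins, Barvinok (2009) determined $Z$ within a factor $N^{O(m+n)}$. Brändén, Leake, and Pak (2023) reduced the gap to at most $e^{m+n}\prod(r_i+1)\prod(c_j+1)$; see Leake and Mohammadi Yekta (2026) for related bounds on more general polytopes. These gaps are too large to control a sampler.

In this article we prove that one explicit formula is correct within $N^{C(d+1)}$ for all margins, where $d$ is the largest number of structural zeros in a row. We deduce a polynomial guarantee for SIS with resampling when $d$ is fixed. Randomized polynomial-time counting was recently achieved by other methods, and in greater generality (OpenAI 2026; Chen and Liu 2026). Our contributions are the accuracy of the formula and the guarantee for a sequential sampler.

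Section 2 gives motivating examples. Section 3 states the main theorem, and Section 4 applies it to sampling. Sections 5 and 6 present the two ingredients of the proof. Section 7 discusses limitations. Proofs are in the appendixes.

## 2. MOTIVATING EXAMPLES

The squirrel monkey table analyzed by Chen (2007, sec. 8.3) has a structurally zero diagonal and nonzero row sums 23, 93, 46, 1, and 57. Such margins are neither sparse nor nearly constant. Even when the observed margins are regular, a sequential sampler meets subtables whose margins are not. We therefore want an approximation with no assumption on the margins.

For complete tables, Good (1976) treated the row constraints as independent of the column constraints, which gives
$$Z\approx\binom{N+mn-1}{N}^{-1}\prod_i\binom{r_i+n-1}{r_i}\prod_j\binom{c_j+m-1}{c_j}.\tag{2.1}$$
Barvinok (2009) showed that (2.1) can be too small by a factor exponential in $mn$. We will see that independence does hold, up to a polynomial factor, once it is applied around the right mean table.

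## 3. COUNTING TABLES WITH STRUCTURAL ZEROS

Let $\gamma_x$ be the geometric law on $\{0,1,\dots\}$ with mean $x$. Its variance and entropy are
$$v(x)=x(1+x),\qquad g(x)=(1+x)\log(1+x)-x\log x.$$
For a nonnegative vector $y$ with integer sum $c$, let $S(y)$ be the largest entropy of a nonnegative integer random vector with sum $c$ and mean $y$. Equivalently,
$$S(y)=\inf_{w>0}\Big\{\log h_c(w)-\sum_i y_i\log w_i\Big\},\tag{3.1}$$
where $h_c$ is the sum of all monomials of degree $c$. The change in entropy caused by fixing the sum is $G(y)=S(y)-\sum_i g(y_i)$.

A *line* is a row or a column. Let $\mathcal P$ be the polytope of nonnegative real matrices with the given margins and zeros. For $z\in\mathcal P$, with restriction $z_\ell$ to the line $\ell$, define
$$B(z)=\sum_{i,j}g(z_{ij})+\sum_{\text{lines }\ell}G(z_\ell),\qquad B^*=\max_{z\in\mathcal P}B(z).\tag{3.2}$$
Each line is charged as if it were the only constraint. This is a Bethe approximation in which only means are matched, as in the expectation consistent approximation of Opper and Winther (2005).

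**Theorem 1.** *There is an absolute constant $C$ such that, if each row has at most $d$ structural zeros,*
$$N^{-C(d+1)}\le Ze^{-B^*}\le N^{C(d+1)}.$$
*The function $B$ is concave on $\mathcal P$, and $B^*$ can be computed within an additive error of 1 in time polynomial in $N$.*

The proof is in Appendix E. By transposition, the theorem also holds with at most $d$ structural zeros in each column. This includes the pattern singled out in Chen (2007, sec. 7).

For an $n\times n$ table with zero diagonal and all margins $r$, concavity and symmetry give
$$e^{B^*}=\binom{r+n-2}{r}^{2n}\exp\Big\{-n(n-1)\,g\Big(\frac r{n-1}\Big)\Big\}.$$

The exponent in Theorem 1 has the right order in $d$. Take $m=n=d+1$ with equal margins, and allow only the diagonal. Then $Z=1$ and $B^*=-ng(N/n)$, so $Ze^{-B^*}\ge N^{(d+1)/2}$ when $N\ge n^2$.

## 4. SEQUENTIAL IMPORTANCE SAMPLING

We fill the allowed cells one at a time, column by column. For a partial table $x$, let $Z(x)$ be its number of completions. Set $\hat Z(x)=0$ if there are none, which a maximum flow computation decides, and set $\hat Z(x)=1$ if all remaining margins vanish. Otherwise delete the lines with zero remaining sum, and let $\log\hat Z(x)$ be the computed value of $B^*$ for what remains.

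The partly filled column adds at most one structural zero to each row. After enlarging $C$, Theorem 1 therefore gives
$$\kappa^{-1}\le Z(x)/\hat Z(x)\le\kappa,\qquad \kappa=N^{C(d+1)},\tag{4.1}$$
whenever $Z(x)>0$.

**Algorithm:**

1. Start with $J$ empty tables, and let $W$ be the value of $\hat Z$ at the empty table.
2. For each of the $J$ current tables $x$, list its extensions $y$ by the next cell, with weights $\hat Z(y)/\hat Z(x)$. Multiply $W$ by the sum of all these weights divided by $J$.
3. Draw $J$ tables independently from the combined list, with probabilities proportional to the weights. Return to Step 2 until the tables $T_1,\dots,T_J$ are complete.

**Theorem 2.** *Suppose each row has at most $d$ structural zeros, $0<\epsilon\le1$, and $J\ge mn\kappa^2/\epsilon^2$. Every generated table is valid, $EW=Z$, and $\operatorname{var}(W)/Z^2\le2\epsilon^2$. If $f$ takes values in $[0,1]$ and has mean $\mu$ under the uniform distribution, then $\hat\mu=J^{-1}\sum_if(T_i)$ satisfies $E(\hat\mu-\mu)^2\le8\epsilon^2$. For fixed $d$ and the smallest such $J$, the running time is polynomial in $N$ and $1/\epsilon$.*

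Taking $f$ to be the indicator of a tail of the $\chi^2$ statistic gives the conditional volume test. The proof, in Appendix A, is a standard particle argument (see Cérou, Del Moral, and Guyader 2011). The principle that polynomial accuracy suffices for sampling is due to Sinclair and Jerrum (1989).

## 5. IMPOSING THE COLUMN SUMS ONE AT A TIME

As in Brändén et al. (2023), we add one constraint at a time. To avoid losing a constant factor at each step, we hold the mean of every cell fixed.

For a set $\mathcal L$ of lines, let $H_{\mathcal L}(z)$ be the largest entropy of a nonnegative integer random matrix that has mean $z$ and always has the prescribed sums on $\mathcal L$. For $\ell\notin\mathcal L$, put
$$\Delta=H_{\mathcal L\cup\{\ell\}}(z)-H_{\mathcal L}(z)-G(z_\ell).$$
This is the error made by treating $\ell$ as independent of $\mathcal L$. Lemma 1 in Appendix B shows that always
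$$|\Delta|\le g(N)\le 1+\log(1+N).\tag{5.1}$$
The error is far smaller if each constrained row has many other cells that can absorb a change in $\ell$.

**Theorem 3.** *For each $K\ge1$ there are constants $k_0$ and $C_K$ with the following property. Let $z\in\mathcal P$, let $\ell\notin\mathcal L$ be column $l$, and let $k\ge k_0$. Suppose each row $i\in\mathcal L$ with $z_{il}>0$ has $2k$ cells $(i,j)$, in columns outside $\mathcal L\cup\{\ell\}$, with $z_{ij}\ge z_{il}/K$. Then*

*(a) $\Delta\le C_K$;*

*(b) $\Delta\ge-C_K$ if $K=1.03$;*

*(c) $|\Delta|\le C_K/k$ if $k\ge C_K\log N$.*

The proof is in Appendix C. The bound in (c) does not grow with the number of rows, and it holds even when a few cells carry most of the column.

## 6. ORDERING THE COLUMNS

If light columns are imposed first, the errors in Theorem 3(c) form a harmonic series. With structural zeros, however, a column might be light in one row and heavy in another. The next theorem provides an order that works across rows.

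**Theorem 4.** *Suppose each row has at most $d$ structural zeros.*

*(a) Let $z$ be the mean of a uniform table. The columns can be ordered so that, for every allowed $(i,l)$, at least $(n-l)/2-3d$ allowed cells $(i,j)$ with $j>l$ have $z_{ij}\ge z_{il}/300$.*

*(b) Suppose every allowed cell is positive in some table, and let $z$ maximize $B$. There are an order of the columns and a set of at most $C$ exceptional rows such that, for every allowed $(i,l)$ outside these rows, at least $n-l-C(d+1)$ allowed cells $(i,j)$ with $j>l$ have $z_{ij}\ge z_{il}/1.03$. Here $C$ is absolute.*

The proof is in Appendix D. Part (a) yields the upper bound in Theorem 1, and part (b) yields the lower bound.

## 7. DISCUSSION

With boundedly many structural zeros in each row, the interactions among all $m+n$ marginal constraints contribute only $O(\log N)$ to $\log Z$. This is enough for a sequential sampler to work for every choice of margins.

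The constants have not been optimized, and we make no claim about practical speed. The bounds are polynomial in the sample size $N$, not in $\log N$. Theorem 2 uses resampling and a new proposal, so it is not a guarantee for the original sampler of Chen (2007). We do not treat zero-one tables or the hypergeometric distribution.

## A. PROOF OF THEOREM 2

For $|\phi|\le1$, let $Z_\phi(x)$ be the sum of $\phi$ over the completions of $x$. After $t$ cells, put
$$U_t(\phi)=\frac WJ\sum_{i=1}^J\frac{Z_\phi(x_i)}{\hat Z(x_i)}.$$
Since $Z_\phi(x)$ is the sum of $Z_\phi(y)$ over the extensions $y$, this is a martingale. By (4.1), the ratio $Z/\hat Z$ at a new draw has second moment at most $\kappa^2$ times its squared mean. The conditional variance of $U_{t+1}(\phi)$ is therefore at most $\kappa^2U_t(1)^2/J$.

It follows that $EU_t(1)^2\le Z^2(1+\kappa^2/J)^t$. Summing the variances of the increments, the final value of $U(\phi)$ has variance at most
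$$Z^2\{(1+\kappa^2/J)^{mn}-1\}\le2\epsilon^2Z^2.$$
Apply this with $\phi=1$ and $\phi=f-\mu$, and use $|\hat\mu-\mu|\le(W/Z)|\hat\mu-\mu|+|1-W/Z|$.

Only extensions with a completion have positive weight. The algorithm evaluates $\hat Z$ at most $1+mn(N+1)J$ times, and $m,n\le N$. This proves the theorem.

## B. PRELIMINARY LEMMAS

We write $\lesssim$ and $\asymp$ for bounds up to constants, which are absolute in this appendix. Log-concave sequences have no internal zeros. We use four known facts.

**(F1)** If two laws have equal means and the ratio of the first to the second is log-concave, then the first is smaller in the convex order (Whitt 1985). Comparison with $\gamma_x$ shows that a log-concave integer variable $t\ge0$ with mean $x$ satisfies
$$\operatorname{var}t\le v(x),\qquad P(t\ge1)\ge\frac x{1+x},\qquad P(t\le\epsilon x)\le4\epsilon+\frac2x,\qquad P(t\ge a)\le2\Big(1+\frac1{2x}\Big)^{-a}.$$

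**(F2)** A log-concave integer law $f$ with variance $\sigma^2$ has $\max f\lesssim(1+\sigma^2)^{-1/2}$ (Bobkov, Marsiglietti, and Melbourne 2022). Every integer law has entropy $H\le\frac12\log\{2\pi e(\sigma^2+1/12)\}$. If $f$ is log-concave with integer mean $c$, Jensen's inequality gives $f(c)\ge e^{-H}$, so $f(c)\asymp(1+\sigma^2)^{-1/2}$.

**(F3)** Given their sum, independent log-concave variables are negatively correlated, and each is stochastically increasing in the sum (Efron 1965; Joag-Dev and Proschan 1983).

**(F4)** Give each arc of an acyclic directed multigraph a log-concave sequence of weights. Let $Y(\beta)$ be the total weight of the nonnegative integer flows with net outflow vector $\beta$. Then $t\mapsto Y(\beta+te_a-te_b)$ is log-concave. When $\sum_a\beta_a=-2$, the matrix $\big(Y(\beta+e_a+e_b)\big)_{a,b}$ has at most one positive eigenvalue. Both statements follow from the closure of denormalized Lorentzian polynomials under products (Brändén and Huh 2020; see Brändén et al. 2023, sec. 4.3).

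Let $z\ge0$ have the prescribed sums on $\mathcal L$. The entropy $H_{\mathcal L}(z)$ is attained by a law $Q_z(T)\propto\prod w_{ij}^{t_{ij}}$ on the tables that obey $\mathcal L$, with $w_{ij}>0$ exactly when $z_{ij}>0$. Indeed, the cells in no line of $\mathcal L$ are independent geometric variables, and the others range over the lattice points of an integral polytope.

To apply (F4), regard cells as arcs from rows to columns and merge the unconstrained lines into one *ground* vertex. The resulting loops are independent of everything else. The law of a single cell is then log-concave, as we see by deleting its arc.

**Lemma 1.** *Let $\ell\notin\mathcal L$, suppose $z_\ell$ has integer sum $c$, and let $X$ be the sum of the table along $\ell$. Then $X$ is log-concave under $Q_z$. If $\pi$ is a law with mean $z$ on tables obeying $\mathcal L$, then*
$$H_{\mathcal L\cup\{\ell\}}(z)\ge H(\pi)-H_\pi(X).\tag{B.1}$$
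*If $z'$ has the same support as $z$ and the prescribed sums on $\mathcal L$, then*
$$H_{\mathcal L\cup\{\ell\}}(z)\le H_{\mathcal L}(z)+\mathrm{KL}(Q_z\|Q_{z'})+\log Q_{z'}(X=c).\tag{B.2}$$

*Proof.* For weights $w$, let $Y(a)$ be the total weight of the tables that obey $\mathcal L$ and have $X=a$. It is log-concave by (F4), with $\ell$ kept apart from the ground vertex. Taking the optimal weights for $\mathcal L\cup\{\ell\}$ gives
$$H(\pi)+z\cdot\log w\le H_\pi(X)+E_\pi\log Y(X)\le H_\pi(X)+\log Y(c),$$
which is (B.1). For (B.2), bound the entropy by the cross entropy relative to $Q_{z'}(\cdot\mid X=c)$. ∎

Taking $\pi=Q_z$ shows that adding a line changes the entropy by an amount in $[-g(c),0]$. The case $\mathcal L=\emptyset$ gives the same range for $G$, and (5.1) follows.

**Lemma 2.** *There is an absolute $\epsilon_0>0$ with the following property. Let $s_i\ge0$ be independent integer variables with nonincreasing log-concave laws and means $M_i$. Suppose $X=\sum s_i$ has variance $\sigma^2\ge1/8$, and $c$ is an integer with $|EX-c|\le\epsilon_0\sigma$. Then $E(X-c)_\pm\gtrsim\sigma$ and $E(s_i\mid X=c)\asymp M_i$.*

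*Proof.* A nonincreasing law is a mixture of uniform laws, so $\operatorname{var}s_i\ge v(M_i)/3$. By (F1), the fourth central moment is $\lesssim v(M_i)+v(M_i)^2$. Hence any subsum with variance at least $1/16$ has bounded kurtosis. With probability bounded below, it deviates from its mean in either given direction by a fixed fraction of its standard deviation. This proves the first claim and gives $P(X\ge c)\gtrsim1$.

By (F3), $M_i\ge E(s_i\mid X=c)P(X\ge c)$, which is the upper bound. Also
$$E(s_i\mid X=c)\ge E(s_i;X\le c)\ge E(s_i;s_i\le1+M_i/2)\,P(X-s_i<c-M_i/2).$$
Since $Es_i^2\le M_i(1+2M_i)$, we have $E(s_i;s_i\le2+4M_i)\ge M_i/2$. The law is nonincreasing, so the first factor is $\gtrsim M_i$. If $\operatorname{var}(X-s_i)\ge\sigma^2/2$, the second factor is $\gtrsim1$ by the preceding paragraph. Otherwise $M_i\gtrsim\sigma$, and Cantelli's inequality gives the same conclusion. ∎

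Let $F(\zeta)$ be the probability that independent variables with laws $\gamma_{\zeta_i}$ sum to $c$, and let
$$I(y,\zeta)=\sum_i\mathrm{KL}(\gamma_{y_i}\|\gamma_{\zeta_i})=\sum_i\int_{y_i}^{\zeta_i}\frac{x-y_i}{v(x)}\,dx.$$

**Lemma 3.** *If $y>0$ has integer sum $c$, then*
$$G(y)=\min_{\sum\zeta_i=c}\{I(y,\zeta)+\log F(\zeta)\}=-\tfrac12\log\sum_iv(y_i)+O(1).$$
*The minimizer satisfies $\zeta_i\asymp y_i$ and $I(y,\zeta)\lesssim1$.*

*Proof.* In (3.1), rescale $w$ so that $w_i=\zeta_i/(1+\zeta_i)$ with $\sum\zeta_i=c$. This gives the first equality. At the minimizer, the conditional means given the sum are the $y_i$, so $\zeta_i\asymp y_i$ by Lemma 2. The remaining claims follow from (F2) and $\log F(\zeta)\le G(y)\le\log F(y)$. ∎

## C. PROOF OF THEOREM 3

Constants may now depend on $K$ and on a constant $K'\ge K$, chosen in Section C.4 as a function of $K$. We choose $\epsilon$ small and then $k_0$ large. Sections C.1–C.3 require $z$ to have the prescribed sums only on $\mathcal L$. We work under $Q=Q_z$, ignore rows with $z_{il}=0$, and write $s_i=t_{il}$ and $X=\sum s_i$.

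### C.1 The Law of One Cell

Fix a row $i\in\mathcal L$. Let $w_0$ be the smallest weight among $s_i$ and the $2k$ cells in the hypothesis, and arrange those cells in $k$ pairs. In a pair with weights $w_1,w_2$, split the first cell into a *light part*, with weights $w_0^t$, and a remainder, according to
$$\frac1{1-w_1x}=\frac1{1-w_0x}\cdot\frac{1-w_0x}{1-w_1x}.$$
The remainder and the second cell together have generating function $(1-w_0x)/\{(1-w_1x)(1-w_2x)\}$. Its coefficients $a_t$ are positive, and
$$a_t^2-a_{t-1}a_{t+1}=(w_1w_2)^{t-1}(w_1-w_0)(w_2-w_0)\ge0.$$
Thus (F4) still applies after the splitting.

Let $u_i$ be the mean of a light part. It equals the mean of the cell with weight $w_0$, and a larger weight gives a larger mean, so $z_{il}/K\le u_i\le z_{il}$. Let $\rho_i$ be $s_i$ plus the $k$ light parts. Given $\rho=(\rho_i)$ and all cells and remainders not counted in it, the $s_i$ are independent with laws
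$$\nu_i(t\mid\rho_i)\propto\lambda_i^t\,b_{\rho_i-t},\qquad b_x=\binom{x+k-1}{x},\qquad\lambda_i=w_{il}/w_0\ge1,\tag{C.1}$$
where $b_x=0$ for $x<0$. We will also use (C.1) with other values of $\lambda_i$, always keeping the law of $\rho$ fixed. Let $M_i(\rho_i)$ be the mean of (C.1). By (F3), its increments lie in $[0,1]$.

For a row outside $\mathcal L$, the variable $s_i$ is geometric and independent of everything else. There we put $u_i=z_{il}$, let $\nu_i$ be geometric with whatever mean is required, and regard the row as regular in the sense below. Such rows contribute no error.

Drop the subscript $i$, and call $\rho$ *regular* if $|\rho-E\rho|\le\epsilon k(1+u)$. By (F4) and (F1), $s$ is below $\gamma_{z_{il}}$ in the convex order, and $\rho-s$ is below a sum of $k$ independent $\gamma_u$ variables. Consequently, for each fixed $p$,
$$\operatorname{var}\rho\lesssim kv(u),\qquad\|\rho\|_p\lesssim k(1+u),\qquad P(\rho\text{ irregular})\le\min(1,u)^4e^{-k/C}.\tag{C.2}$$
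The last bound is Chernoff's inequality; for small $u$, use the exponent $\log(1+u^{-1/2})$. By Hölder's inequality, irregular values contribute $O(ue^{-k/C})$ to $E\rho$ and $O(v(u)e^{-k/C})$ to $E\{\rho+k(1+u)\}^2$.

**Lemma 4.** *For $\zeta\in[u/K',K'u]$ there is a unique $\lambda$ with $EM(\rho)=\zeta$. Put $q(\rho)=\lambda\rho/(\rho+k-1)$.*

*(i) We have $q(E\rho)=\bar x/(1+\bar x)$ with $0<\bar x\le1.01\zeta$.*

*(ii) For regular $\rho$, the law $\nu$ is nonincreasing, $M\asymp\rho/k$, $1+M\asymp1+u$, and*
$$M(\rho)-M(\rho-1)\lesssim\frac1k,\qquad 0\le v(M)-\operatorname{var}\nu\lesssim\frac{v(M)}k,$$
$$\|\nu-\gamma_M\|_1\lesssim\frac1k,\qquad\|\nu-\gamma_M\|_\infty\lesssim\frac1{k(1+u)}.$$

*(iii) We have $\operatorname{var}M(\rho)\lesssim v(u)/k$ and $E\operatorname{var}\nu=\{1+O(1/k)\}v(\zeta)$.*

*Proof.* First take any $\bar x\in[u/(2K'),2K'u]$ and define $\lambda$ by $q(E\rho)=\bar x/(1+\bar x)$. Then $\lambda\asymp1$. Put
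$$x(\rho)=\frac{q(\rho)}{1-q(\rho)}=\frac{\lambda\rho}{(1-\lambda)\rho+k-1}.$$
At $E\rho$ the last denominator is $\lambda E\rho/\bar x\asymp k$, so $|1-\lambda|\lesssim1/(1+u)$. For regular $\rho$ we therefore have $x=\{1+O(\epsilon)\}\bar x\rho/E\rho$. In particular $x\asymp\rho/k$ and $1+x\asymp1+u$.

Let $\rho\ge1$ be regular; the case $\rho=0$ is trivial. Since $\nu(t+1)/\nu(t)=q(\rho-t)<1$, the law is nonincreasing, and
$$\nu(t)\propto\gamma_x(t)(1-\delta_t),\qquad1-\delta_t=\prod_{j<t}\Big\{1-\frac{(k-1)j}{\rho(\rho-j+k-1)}\Big\},$$
with $\delta_t=1$ for $t>\rho$. Hence $0\le\delta_t\lesssim t(t-1)/\{kv(x)\}$. For $t\le\min\{\rho,(\rho+k)/2\}$ this follows from the product, and for larger $t$ the right side is $\gtrsim1$. Thus
$$\sum_t\gamma_x(t)\,t^a\delta_t\lesssim\frac{x(1+x)^{a-1}}k\quad(a=0,1,2),\qquad\max_t\gamma_x(t)\delta_t\lesssim\frac1{k(1+x)}.$$
These bounds give $M=\{1+O(1/k)\}x$ and, with (F1), all of (ii) except the increment.

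For the increment, note that $\nu(t\mid\rho-1)\propto\nu(t\mid\rho)q(\rho-t)$. Therefore
$$M(\rho)-M(\rho-1)\le\frac{E_\nu[s\{q(\rho)-q(\rho-s)\}]}{E_\nu q(\rho-s)}.$$
The denominator is $1-\nu(0)\ge q(\rho)/2$. Put $\tilde q=\lambda\rho/(\rho+k-2)$, so that $1-\tilde q\asymp1/(1+u)$. Comparing consecutive terms gives $\nu(t)/(\rho-t+k-1)\le\nu(0)\tilde q^{\,t}/(\rho+k-1)$. The numerator is then at most
$$\frac{\lambda k\,\nu(0)}{(\rho+k-1)^2}\sum_tt^2\tilde q^{\,t}\lesssim\frac{q(\rho)}k.$$

Averaging and using (C.2), we find that $EM/\bar x$ is as close to 1 as we wish when $\epsilon$ is small and $k_0$ is large. Since $EM$ is continuous and strictly increasing in $\lambda$, existence, uniqueness, and (i) follow. The increment bound and (C.2) give $\operatorname{var}M\lesssim v(u)/k$. Finally, $Ev(M)=v(\zeta)+\operatorname{var}M$, which with (ii) and (C.2) proves (iii). ∎

### C.2 A Variance Inequality

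The $\rho_i$ are dependent. We control this dependence by combining (F4) with the discrete Bochner method of Boudou, Caputo, Dai Pra, and Posta (2006).

**Lemma 5.** *Let $\nu_i$ and $M_i$ correspond to the original $\lambda_i$ in (C.1). For every function $\phi$,*
$$\operatorname{var}\phi(\rho)\le\sum_iE\big[\omega_i(\rho_i)\{\phi(\rho)-\phi(\rho-e_i)\}^2\big],$$
*where $\omega_i(0)=0$ and, for $x\ge1$,*
$$\omega_i(x)=\frac{x(x+k)}{(k-1)\{1+M_i(x-1)\}\,\nu_i(0\mid x-1)}.$$

*Proof.* Put $\bar b_{i,x}=\sum_t\lambda_i^tb_{x-t}$. The law of $\rho$ is proportional to $Y(\rho)\prod_i\bar b_{i,\rho_i}$, where $Y$ is the weight of all other arcs times a power of $w_0$ for each row. The support of $Y$ is finite. It is closed under decreasing a coordinate, because the second cell of a pair can absorb the unit. Define
$$p_i=\frac{Y(\rho+e_i)}{Y(\rho)},\qquad p_{ij}=\frac{Y(\rho+e_i+e_j)}{Y(\rho)},\qquad\theta_i(x)=\frac{\bar b_{i,x-1}}{\bar b_{i,x}}.$$
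Apply (F4) to the rows and the ground vertex, and take the Schur complement of the ground entry. This shows that $(p_ip_j-p_{ij})$ is positive semidefinite.

Dropping $i$, the recursion $\bar b_x=b_x+\lambda\bar b_{x-1}$ gives
$$1-\frac{\theta(x-1)}{\theta(x)}=\frac{\bar b_{x-1}b_{x-1}-\bar b_{x-2}b_x}{\bar b_{x-1}^2}=\nu(0\mid x-1)\sum_t\nu(t\mid x-1)\frac{(k-1)(t+1)}{x(x-t+k-2)}\ge\frac1{\omega(x)}.\tag{C.3}$$

Write $\nabla_i\Psi(\rho)=\Psi(\rho+e_i)-\Psi(\rho)$ and $\nabla\theta_i=\theta_i(\rho_i+1)-\theta_i(\rho_i)$. For every $\Psi$,
$$E[\theta_i(\rho_i)\Psi(\rho)]=E[p_i\Psi(\rho+e_i)].\tag{C.4}$$
Hence $L\Psi=\sum_ip_i\nabla_i\Psi(\rho)-\sum_i\theta_i(\rho_i)\nabla_i\Psi(\rho-e_i)$ is an irreducible reversible generator. By (C.4), the product of its two sums has expectation
$$\sum_{i,j}E[p_{ij}\nabla_j\Psi(\rho)\nabla_i\Psi(\rho+e_j)].$$
Applying (C.4) twice, the square of the second sum has expectation
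$$\sum_{i,j}E[p_{ij}\nabla_j\Psi(\rho+e_i)\nabla_i\Psi(\rho+e_j)]+\sum_iE[p_i\nabla\theta_i(\nabla_i\Psi)^2].$$
Therefore
$$E(L\Psi)^2=\sum_{i,j}E[(p_ip_j-p_{ij})\nabla_i\Psi\nabla_j\Psi]+\sum_{i,j}E[p_{ij}(\nabla_i\nabla_j\Psi)^2]+\sum_iE[p_i\nabla\theta_i(\nabla_i\Psi)^2],$$
and the first two sums are nonnegative. Solve $-L\Psi=\phi-E\phi$. By the Cauchy–Schwarz inequality,
$$\operatorname{var}\phi=\sum_iE[p_i\nabla_i\phi\nabla_i\Psi]\le(\operatorname{var}\phi)^{1/2}\Big\{\sum_iE\frac{p_i(\nabla_i\phi)^2}{\nabla\theta_i}\Big\}^{1/2}.$$
Now use (C.4) and (C.3). ∎

If $x$ is at most the largest regular value, then $\nu(\cdot\mid x-1)$ is nonincreasing, so $\nu(0)\ge1/(1+2M)$. In this range,
$$\omega_i(x)\lesssim x(1+u_i).\tag{C.5}$$

Let $\tilde\rho_i$ be the regular value nearest to $\rho_i$. Call $\phi=\sum_i\phi_i(\tilde\rho_i)$ *tame* if the increments of $\phi_i$ are $O(a_i/k)$, where $a_i(1+u_i)\lesssim1$ and $\sum a_i^2v(u_i)\lesssim1$. Then
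$$\|\phi-E\phi\|_4\lesssim k^{-1/2}.\tag{C.6}$$
To see this, put $\Gamma=\sum a_i^2(1+u_i)\tilde\rho_i/k$. Lemma 5 gives $\operatorname{var}\phi\lesssim E\Gamma/k\lesssim1/k$. Since $\Gamma$ is itself tame, $E\Gamma^2\lesssim1$. For centered $\phi$, Lemma 5 applied to $\phi^2$ gives $\operatorname{var}(\phi^2)\lesssim k^{-1}E[\Gamma(\phi^2+k^{-2})]$. Hence $E\phi^4\lesssim k^{-2}+k^{-1}(E\phi^4)^{1/2}$, which is (C.6).

### C.3 The Probability of the Column Sum

Let $k\ge C_K\log N$, with $C_K$ large enough that all rows are regular except with probability $O(N^{-1}k^{-2})$. Take $\zeta$ with sum $c=c_l$ and $u_i/K'\le\zeta_i\le K'u_i$, and choose the $\lambda_i$ by Lemma 4. Let $f(\rho)$ be the probability that $X=c$ under $\prod_i\nu_i(\cdot\mid\rho_i)$. Put
$$\xi_i=M_i(\tilde\rho_i)-\zeta_i,\qquad V=1+\sum_iv(u_i),\qquad\Lambda=\sum_i\xi_i\,\partial_i\log F(\zeta).$$
By (F2), $F(\zeta)\asymp V^{-1/2}\gtrsim1/N$.

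**Lemma 6.** *There is a function $\mathcal E(\rho)$, continuous in $\zeta$, such that $\Lambda^2+(\sum\xi_i)^2/V\lesssim\mathcal E$ and, when all rows are regular,*
$$|f(\rho)/F(\zeta)-1-\Lambda|\lesssim\mathcal E.\tag{C.7}$$
*Moreover $|E\Lambda|+E\mathcal E\lesssim1/k$ and $\|\sum\xi_i\|_4\lesssim(V/k)^{1/2}$. For each fixed $\eta>0$, $P(\mathcal E>\eta)=O(k^{-2})$. If all rows are regular and $\mathcal E$ is below a small constant, Lemma 2 applies to the $\nu_i$, with $\sigma^2\gtrsim V$.*

*Proof.* Sort the rows so that $u_1\ge u_2\ge\cdots$, and deal them cyclically into five groups, some possibly empty. Let $V_h$ be 1 plus the sum of $v(u_i)$ over group $h$, and let $V_0=1+\sum_{i>5}v(u_i)$. Then $V_1\asymp V$ and $V_h\gtrsim V_0$.

Put $a_i=1/(1+u_i)$ for $i\le5$ and $a_i=V_0^{-1/2}$ for $i>5$. Let $\tau_h$ be the sum of $\xi_i$ over the rows of group $h$ with $u_i<1$. With $M_i$ evaluated at $\tilde\rho_i$, define
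$$\mathcal E=\sum_ia_i^2\xi_i^2+\frac1k\Big\{1+\sum_ia_i^2(1+u_i)M_i\Big\}+\Lambda^2+\Big(\sum_{i>5}a_i\xi_i\Big)^2+\sum_{h=1}^5\frac{\tau_h^2}{V_h}.$$

In this proof products of sequences are convolutions, and $D\pi(t)=\pi(t-1)-\pi(t)$. We have
$$\partial_x\gamma_x=D\gamma_x^2,\qquad\gamma_x=\gamma_0+xD\gamma_x,$$
and $\|D\pi\|_1=2\|\pi\|_\infty$ for every log-concave law $\pi$. With (F2), these give $|\partial_i\log F(\zeta)|\lesssim a_i$. Here group 1 supplies the supremum norm, and $D$ is placed on $\gamma_{\zeta_i}$ if $i\le5$ and on group 2 otherwise.

By Lemma 4, the two sums over $i$ at the start of $\mathcal E$ are tame, with means $O(1/k)$ and $O(1)$. The quantities $\Lambda$, $\sum_{i>5}a_i\xi_i$, $\tau_h/\sqrt{V_h}$, and $\sum\xi_i/\sqrt V$ are also tame. Their means are $O(1/k)$, since $\sum|E\xi_i|\lesssim Ne^{-k/C}$. The moment and tail claims now follow from (C.6). Separating the first five rows gives $(\sum\xi_i)^2\lesssim V\mathcal E$.

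Suppose that all rows are regular. Since $M_i\asymp u_i$ when $u_i\ge1$,
$$1+\sum_{i\text{ in group }h}v(M_i)\ge V_h/C-|\tau_h|.\tag{C.8}$$
If $|\tau_1|>V_1/(2C)$, then $\mathcal E\gtrsim V$, and (C.7) follows from $f\le1$. Otherwise $f\lesssim F(\zeta)$ by (F2), so (C.7) is immediate unless $\mathcal E$ is below a small constant. Assume from now on that it is.

The left side of (C.8) is then $\gtrsim V_h$ for every $h$. Also $\sum M_i\ge c/2$, because $V\lesssim c^2$. This proves the last claim of the lemma. By (F2), the convolution $\pi_h$ of the laws in group $h$ satisfies
$$\|\pi_h\|_\infty+\|D\pi_h\|_1\lesssim V_h^{-1/2}.\tag{C.9}$$
This holds if each law is $\nu_i$ or $\gamma_{M_i}$. It also holds if the laws are $\gamma_{\zeta_i+t\xi_i}$ for a common $t\in[0,1]$. It survives omitting one row $i>5$, since the first row of its group has at least as large a value of $u$.

*Step 1: replace each $\nu_i$ by $\gamma_{M_i}$ in turn.* For $i\le5$, the two norm bounds of Lemma 4(ii) show that the probability of $c$ changes by $O(k^{-1}V^{-1/2})$, since $(1+u_i)^2$ plus the variance of the other rows is $\gtrsim V$.

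For $i>5$, the convex order gives $\gamma_{M_i}-\nu_i=D^2A_i$ with $A_i\ge0$ and
$$\|A_i\|_1=\tfrac12\{v(M_i)-\operatorname{var}\nu_i\}\lesssim(1+u_i)M_i/k.$$
Placing the two differences on groups 2 and 3 bounds the change by $O(\|A_i\|_1V_0^{-1}V^{-1/2})$. The total change is $O(\mathcal EV^{-1/2})$.

*Step 2: expand $F$ along $x=\zeta+t\xi$.* Put $R_i=\xi_iD\gamma_{x_i}$ and $R=\sum R_i$. The second derivative in $t$ is the value at $c$ of $(R^2+\sum R_i^2)\pi_1\cdots\pi_5$. For $i>5$ write $R_i=\xi_iD\gamma_0+\xi_ix_iD^2\gamma_{x_i}$. By (C.9),
$$\|R\pi_2\pi_3\|_1\lesssim\sum_{i\le5}a_i|\xi_i|+\Big|\sum_{i>5}a_i\xi_i\Big|+\frac1{V_0}\sum_{i>5}|\xi_i|x_i\lesssim\mathcal E^{1/2},$$
because $\sum_{i>5}x_i^2\lesssim V_0$. The same bound holds for $R\pi_4\pi_5$. Similarly, $\|R_i^2\pi_1\cdots\pi_5\|_\infty\lesssim a_i^2\xi_i^2V^{-1/2}$. The second derivative is therefore $O(\mathcal EV^{-1/2})$, and Taylor's theorem gives (C.7). ∎

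### C.4 Completion of the Proof

Write $y_i=z_{il}$. By Lemma 3, $G(y)=-\frac12\log V+O(1)$.

**Part (a).** By Lemma 4(iii), $\operatorname{var}X\ge\sum E\operatorname{var}\nu_i\gtrsim V$. Since $X$ is log-concave, $Q(X=c)\lesssim V^{-1/2}$. Apply (B.2) with $z'=z$.

**Part (b).** By (B.1) with $\pi=Q$ and (F2), it suffices to show that $\operatorname{var}X\lesssim V$. By Lemmas 4 and 5, this follows if, in every row of $\mathcal L$,
$$E[\omega(\rho)\{M(\rho)-M(\rho-1)\}^2]\lesssim v(u).$$
Values of $\rho$ in or below the regular range are covered by Lemma 4(ii), (C.2), and (C.5). Above that range, $1+M(\rho-1)\gtrsim1+u$ and $\nu(0\mid\rho-1)\ge\nu(0\mid\rho)$.

For $K=1.03$, Lemma 4(i) gives $\bar x\le1.05u$. Since $E\rho\ge ku$, we get $1\le\lambda\le1+1/\{20(1+u)\}$. For $t\le\rho$,
$$\Big(\frac{b_{\rho-t}}{b_\rho}\Big)^2\le\prod_{x=\rho-t+1}^{\rho}\frac x{x+k}\le Q(s\ge t\mid\rho),$$
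because the middle term is the tail probability when $\lambda=1$. The tail bound in (F1) now gives
$$\Big\|\frac1{\nu(0\mid\rho)}\Big\|_2=\Big\|\sum_t\lambda^t\frac{b_{\rho-t}}{b_\rho}\Big\|_2\le\sqrt2\sum_t\lambda^t\Big\{1+\frac1{3(1+u)}\Big\}^{-t/2}\lesssim1+u.$$
By Hölder's inequality and (C.2), values above the regular range contribute at most a constant times $\|\rho(\rho+k)\|_4\,P(\rho\text{ irregular})^{1/4}\lesssim v(u)$.

**Part (c), upper bound.** Let $\zeta$ be the minimizer in Lemma 3. For $0\le t\le1$, form $z(t)$ by adding $t(\zeta_i-y_i)$ to cell $(i,l)$. For $i\in\mathcal L$, also subtract $t(\zeta_i-y_i)/k$ from the first cell of each pair. Since $\zeta_i\asymp y_i$, the support is unchanged and the hypothesis of the theorem holds along the path with a larger constant $K$. We use the preceding lemmas with that constant.

Under $Q_{z(t)}$, consider
$$\phi=\sum_i(\zeta_i-y_i)\frac{s_i-M_i(\rho_i)}{E\operatorname{var}\nu_i}.$$
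By conditional independence and the symmetry of the light parts, its covariance with the table is $dz(t)/dt$. The Hessian of $-H_{\mathcal L}$ is the inverse covariance matrix on the directions that preserve the constraints. Hence the Cauchy–Schwarz inequality and Lemma 4(iii) give
$$-\frac{d^2}{dt^2}H_{\mathcal L}(z(t))\le\operatorname{var}\phi\le\Big(1+\frac Ck\Big)\sum_i\frac{(\zeta_i-y_i)^2}{v(z_{il}(t))}.$$
Multiplying by $t$ and integrating yields $\mathrm{KL}(Q_z\|Q_{z(1)})\le(1+C/k)I(y,\zeta)$. Averaging (C.7) under $Q_{z(1)}$ yields $Q_{z(1)}(X=c)\le(1+C/k)F(\zeta)$. By (B.2) and Lemma 3, $\Delta\le C/k$.

**Part (c), lower bound.** We construct a law $\pi$ for use in (B.1). For an absolute constant $K_1$ fixed below, take $K'=K_1K$ and
$$\mathcal D=\Big\{\zeta:\ \sum\zeta_i=c,\ \ y_i/K_1\le\zeta_i\le K_1y_i\Big\}.$$
For $\zeta\in\mathcal D$, let $\nu^\zeta$ be the product law of Section C.3.

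Choose $\eta$ so small that Lemma 2 applies and $f/F(\zeta)\ge1/2$ whenever all rows are regular and $\mathcal E\le\eta$. Let $\chi=0$ if some row is irregular. Otherwise let $\chi\in[0,1]$ be a continuous function of $\mathcal E$, equal to 1 for $\mathcal E\le\eta/2$ and to 0 for $\mathcal E\ge\eta$. Then $E(1-\chi)\lesssim k^{-2}$.

Draw a split table from $Q$. Keep $\rho$ and everything other than the $s_i$ and the light parts. Redraw $s$ with density
$$\Phi=1-\chi+\chi\Big(\alpha\frac{1_{\{X=c\}}}{f(\rho)}+\beta_+1_{\{X>c\}}+\beta_-1_{\{X<c\}}\Big)$$
relative to $\nu^\zeta(\cdot\mid\rho)$, where $\alpha=\alpha(\rho)$ makes the total mass 1. Then choose the light parts uniformly among those with sum $\rho_i-s_i$. Call the resulting law $\pi$.

The constants $\beta_\pm\ge0$, at most one of which is nonzero, are chosen so that $E_\pi X=c$. By Hölder's inequality, Lemma 6, and (C.2), the term $1-\chi$ contributes $O(k^{-2}\sqrt V)$ to $E_\pi(X-c)$. By Lemma 2, the coefficients of $\beta_\pm$ have opposite signs and size $\gtrsim\sqrt V$. Hence $\beta_\pm=O(k^{-2})$ and $\alpha=1-O(k^{-2})$, and these quantities are continuous in $\zeta$.

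Let $\hat y_i=E_\pi s_i$. By Lemma 2, $C_1^{-1}\le\hat y_i/\zeta_i\le C_1$ for an absolute $C_1$ that does not depend on $K_1$. Take $K_1=C_1^2$. The map that sends $\zeta$ to $(y_i\zeta_i/\hat y_i)_i$, rescaled to have sum $c$, is then a continuous map of $\mathcal D$ into itself. By Brouwer's theorem it has a fixed point. There $\hat y$ is proportional to $y$, and both sum to $c$, so $\hat y=y$.

Fix this $\zeta$. By the symmetry of the light parts, $\pi$ has mean $z$ in every cell. Since $\log Q$ is affine in the table, the table has entropy at least $H_{\mathcal L}(z)-\mathrm{KL}(\pi\|Q)$ under $\pi$, where the divergence is between split tables.

The function $\log(\nu^\zeta/\nu^y)$ is a linear function of $s$ plus a function of $\rho$. It therefore has the same mean under $\pi$ and $Q$. By Lemma 4(iii), this mean is
$$-\sum_i\int_{y_i}^{\zeta_i}\frac{x-y_i}{E\operatorname{var}\nu_i^x}\,dx\le-\Big(1-\frac Ck\Big)I(y,\zeta)\le\log F(\zeta)-G(y)+O(1/k).$$
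The last step uses $I(y,\zeta)\ge G(y)-\log F(\zeta)$ and $|G(y)-\log F(\zeta)|\lesssim1$. By convexity of the divergence and Lemma 6,
$$E_\pi\log\Phi\le E[\chi\log(1/f)]+O(k^{-2})\le-\log F(\zeta)+O(1/k).$$
Adding the two bounds gives $\mathrm{KL}(\pi\|Q)\le-G(y)+O(1/k)$.

Finally, $\pi(X\ne c)=O(k^{-2})$, and $X$ has conditional mean $c$ on this event. Thus $H_\pi(X)\lesssim k^{-2}\{\log k+g(c)\}\lesssim1/k$. Now (B.1) gives $\Delta\ge-C/k$, and the proof is complete.

## D. PROOF OF THEOREM 4

**Part (a).** Let $P_{ij}=P(t_{ij}\ge1)$ under the uniform law. By (F1), $z_{ij}/(1+z_{ij})\le P_{ij}\le z_{ij}$. Fix columns $l\ne j$, and let $\mathcal R$ be the set of rows allowed in both. We claim that for $i,i'\in\mathcal R$,
$$P_{il}P_{i'j}\le2P_{ij}P_{i'l}+2P(t_{ij}\ge1,\ t_{i'l}\ge1).\tag{D.1}$$
This is trivial if $i=i'$. Otherwise reduce $r_i$ and $r_{i'}$ by one, take the matrix in (F4) on the vertices $i,i',l,j$, and divide it by $Z$. Its three products $x_1,x_2,x_3$ of complementary off-diagonal entries are the three terms of (D.1), without the factors 2.

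After the diagonal is set to zero, the matrix has trace zero and still has at most one positive eigenvalue. Its determinant $\sum x_a^2-2\sum_{a<b}x_ax_b$ is therefore nonpositive. This gives $\sqrt{x_1}\le\sqrt{x_2}+\sqrt{x_3}$, and hence (D.1).

Write $l\preceq j$ if $z_{il}\le300z_{ij}$ for all $i\in\mathcal R$. Call the pair *good* if $\mathcal R$ carries at least half of each of the two column sums of $z$. We show that a good pair satisfies $l\preceq j$ or $j\preceq l$.

Assume $c_l\le c_j$. If $z_{i'j}\ge1$ for some $i'\in\mathcal R$, then (D.1) gives $P_{il}\le8P_{ij}$. Otherwise, summing (D.1) over $i'$ gives $P_{il}c_j/4\le4P_{ij}c_l$. In both cases $P_{il}\le16P_{ij}$ for all $i\in\mathcal R$.

Suppose that $z_{il}>300z_{ij}$ and $z_{i'j}>300z_{i'l}$ for some $i,i'\in\mathcal R$. The preceding bound forces $z_{il}>16$. Then (D.1) gives $P_{i'j}\le8P_{i'l}$, which forces $z_{i'j}>16$. Put $y=\min(z_{il},z_{i'j})$. By (F1), both $t_{il}$ and $t_{i'j}$ exceed $y/32$ with probability at least $1/2$.

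The variables $\min(t_{il},t_{i'j})$ and $\min(t_{ij},t_{i'l})$ have the same law, because subtracting $a$ from either pair of cells leaves the same margins. Hence $z_{ij}$ and $z_{i'l}$ are both at least $y/64$, a contradiction.

For each $j$ we have $\sum_l\sum_{i:(i,l)\in\Omega}z_{ij}\le dc_j$. Thus at most $2d$ columns $l$ have structural zeros in rows carrying more than half of $c_j$. Among any $p+1$ columns, at most $2d(p+1)$ pairs are not good, so some column $l$ satisfies $l\preceq j$ for at least $p/2-2d$ of the others. Put it first and repeat. In each row, at most $d$ of those columns are structural zeros, and (a) follows.

**Part (b).** Let $p^r_{ij}$ and $p^c_{ij}$ be the probabilities that cell $(i,j)$ is positive under the laws attaining $S$ for its row and its column. Under weights $w$ such a probability is $w_{ij}h_{c-1}(w)/h_c(w)$. By (3.1), the gradient of $B$ along $\mathcal P$ is therefore
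$$\phi_{ij}=-\log p^r_{ij}-\log p^c_{ij}-g'(z_{ij}),\qquad g'(x)=\log(1+1/x).$$
Both probabilities lie between $z_{ij}/(1+z_{ij})$ and $z_{ij}$, so
$$-\log v(z_{ij})\le\phi_{ij}\le g'(z_{ij}).\tag{D.2}$$
The lower bound tends to infinity as $z_{ij}\to0$, so a maximizer is positive on every allowed cell. Consequently $\phi_{ij}=\alpha_i+\beta_j$ on the allowed cells, for some $\alpha$ and $\beta$.

Let $k_0$ be the constant for $K=2$. Call a cell *supported* in a line if $2k_0$ other cells of the line have at least half its mean. Each line has at most $2k_0$ unsupported cells. For a supported cell, apply Lemma 4 with that line as the only constraint. Since $q$ is increasing and concave,
$$P(s\ge1)=Eq(\rho-s)\le q(E\rho)\le e^{-g'(1.01z_{ij})}.$$
As $-g''=1/v$, a cell supported in both of its lines satisfies
$$\phi_{ij}\ge2g'(1.01z_{ij})-g'(z_{ij})\ge g'(1.03z_{ij}).$$
Together with (D.2), this shows that for such a cell and any allowed $(i',j')$,
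$$\phi_{ij}\le\phi_{i'j'}\quad\text{implies}\quad z_{ij}\ge z_{i'j'}/1.03.\tag{D.3}$$

Declare the $4k_0$ rows with the smallest $\alpha_i$ exceptional. If there are fewer rows, declare all of them exceptional and stop. Call a column *clean* if its cells in the exceptional rows are all allowed and supported in their rows. At most $4k_0(d+2k_0)$ columns are not clean.

In a clean column, at least $2k_0$ of these cells are also supported in the column. By (D.3), they make every allowed cell outside the exceptional rows supported in that column.

Order the columns by decreasing $\beta_j$. For an allowed $(i,l)$ outside the exceptional rows, all but $O(d+1)$ later cells of row $i$ are allowed and supported in both lines. Now (D.3) proves (b).

## E. PROOF OF THEOREM 1

If $\mathcal L$ consists of rows only, then $H_{\mathcal L}(z)=\sum g(z_{ij})+\sum_{\ell\in\mathcal L}G(z_\ell)$. If $\mathcal L$ consists of all lines, then $H_{\mathcal L}(z)\le\log Z$, with equality when $z$ is the mean of a uniform table. It remains to add up the errors $\Delta$.

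**Upper bound.** Let $z$ be the mean of a uniform table. Start with all rows and add the columns in the order of Theorem 4(a). At column $l$, the hypothesis of Theorem 3 holds with $K=300$ and $k=\lfloor(n-l)/4-3d/2\rfloor$, provided $k\ge k_0$. Each value of $k$ occurs at most four times.

Use (5.1) for the $O(d+1)$ columns with $k<k_0$. Use Theorem 3(a) for the $O(\log N)$ further columns with $k<C_K\log N$, and Theorem 3(c) for the rest. Since $n\le N$,
$$\log Z\le B(z)+O\{(d+1)\log N\}+O\Big(\sum_{k\le n}\frac1k\Big)\le B^*+C(d+1)\log N.$$

**Lower bound.** First suppose that every allowed cell is positive in some table, and let $z$ maximize $B$. Start with the rows that are not exceptional in Theorem 4(b). Add the columns in the order given there, using Theorem 3 with $K=1.03$ and part (b) in place of part (a). Then add the exceptional rows, using (5.1). The same summation gives $\log Z\ge B^*-C(d+1)\log N$.

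In general, join row $i$ to column $j$ if $t_{ij}>0$ in some table. Both $\log Z$ and $B^*$ are sums over the components of this graph. An interior point of $\mathcal P$ can be perturbed in either direction along its edges. Closing a cycle therefore shows two things:

- Within a component, every allowed cell is an edge.
- For any two components, the rows of one have structural zeros in all columns of the other.

Thus at most one component has more than $d$ columns, and the preceding argument applies to it. Suppose the others have $n_a\le d$ columns each and $n'$ in all. Then
$$dn'\ge\sum_{a<b}n_an_b\ge\tfrac12(n'^2-dn'),$$
so $n'\le3d$. By (5.1), these columns cost at most $3d\,g(N)$.

**Concavity.** We have $B=\sum_\ell\{S(z_\ell)-\frac12\sum_{(i,j)\in\ell}g(z_{ij})\}$. Under the law attaining $S(y)$, the covariance matrix has zero row sums. Its off-diagonal entries are nonpositive by (F3), and its diagonal entries are at most $v(y_i)$ by (F1). It is therefore at most $2\operatorname{diag}v(y_i)$ as a quadratic form.

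On vectors with sum zero, the Hessian of $S$ is minus the inverse of this matrix, and so is at most $-\frac12\operatorname{diag}\{1/v(y_i)\}$. Since $g''=-1/v$, each term of $B$ is concave. Continuity extends this to the boundary.

**Computation.** By maximum flow, find the cells that can be positive and a table witnessing each. Shrink $\mathcal P$ toward the average of these tables by a factor $1-N^{-C}$. Since $B$ is concave and $|B|\lesssim N^2$, this lowers the maximum by at most $1/2$ when $C$ is large.

On the smaller polytope, the gradient is $O(\log N)$ by (D.2). The polynomial $h_c$ can be evaluated by dynamic programming. The problem (3.1) is convex in $\log w$, and Lemma 3 confines a minimizer to an explicit box. The ellipsoid method (Grötschel, Lovász, and Schrijver 1988) therefore evaluates $B$, and then maximizes it to the required accuracy, in time polynomial in $N$. This proves the theorem.
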